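# Binary Search with Precedence: A Tight Trade-off between Time and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In binary search with precedence, a hidden element of a sorted list must be located by comparisons, and each comparison becomes available only after its predecessors in a given partial order have been performed. Halving the list repeatedly gives an $O(\log n)$-approximation for the worst-case and the average-case number of comparisons. We ask whether this logarithm is inherent. The answer depends on the running time.

We show that for every $r\ge1$ and $\epsilon\in(0,1]$, both criteria can be approximated within $(1+\epsilon)\lceil(\log n)/r\rceil$ in time $n^{O(r/\epsilon)}$. In particular, both have a quasi-polynomial time approximation scheme. In contrast, under the randomized Satisfiability Hypothesis, no polynomial-time algorithm achieves ratio $\log^{1-\epsilon}n$, even for orders of height two. More generally, for $0\le\gamma<1$, ratio $O(\log^\gamma n)$ is attainable in time $2^{O(\log^{2-\gamma}n)}$, and under the same hypothesis the exponent $2-\gamma$ cannot be lowered.

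**Keywords:** Binary search, Precedence constraints, Decision trees, Approximation schemes, Hardness of approximation

## 1. Introduction

Let $\mathcal H=[n]$ be a set of *hypotheses*, one of which is the unknown *target* $h^*$. The *tests* are $\mathcal T=\{t_1,\dots,t_{n-1}\}$, where $t_i$ asks whether $h^*\le i$. We call $i$ the *position* of $t_i$. The input is a partial order $(\mathcal T,\preceq)$, which may be unrelated to the positions. A decision tree is *valid* if it identifies every target and, on each path from the root, every test comes after all of its predecessors. A predecessor must be performed and paid for even when its reply is already known.

This is the simplest case of active learning with precedence constraints, introduced by Anonymous (2026); see also Szyfelbein and Dereniowski (2026). The former paper treats it as a warm-up, gives $O(\log n)$-approximations, and states that the problem is NP-hard.

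The logarithm arises because each halving is planned separately and may cost as much as an entire optimal search. An optimal strategy can do better by choosing comparisons that share their predecessors. We determine how much computation it takes to find such sharing.

### 1.1. Our contribution

We study two problems.

- *Precedence Constrained Worst Case Binary Search* (PCWCBS) asks for a valid decision tree that minimizes the largest number of tests performed for a target.
- *Precedence Constrained Average Case Binary Search* (PCACBS) asks for a valid decision tree that minimizes the number of tests summed over all targets.

To our knowledge, neither a sublogarithmic ratio in quasi-polynomial time nor any constant-factor hardness was known for these problems.

We follow the general definition of validity in Anonymous (2026). That paper also discusses a formulation through edge rankings, about which we make no claim.

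### 1.2. Our results and techniques

| running time | ratio achieved | ratio excluded |
|---|---|---|
| polynomial | $O(\log n)$ | $\log^{1-\epsilon}n$ * |
| $2^{O(\log^\kappa n)}$, $1<\kappa<2$ | $O(\log^{2-\kappa}n)$ * | $\log^{2-\kappa-\epsilon}n$ * |
| $n^{O((\log n)/\epsilon)}$ | $1+\epsilon$ * | |

Table 1: Approximability of PCWCBS and PCACBS. New results are marked with *. The last column assumes the randomized Satisfiability Hypothesis.

**Theorem 1** *For every integer $r\ge1$ and every $\epsilon\in(0,1]$, PCWCBS and PCACBS have deterministic $(1+\epsilon)\lceil(\log n)/r\rceil$-approximation algorithms running in time $n^{O(r/\epsilon)}$.*

Taking $r=\lceil\log n\rceil$ gives the approximation scheme. Taking $r=\Theta(\log^{1-\gamma}n)$ and $\epsilon=1$ gives ratio $O(\log^\gamma n)$ in time $2^{O(\log^{2-\gamma}n)}$.

**Theorem 2** *Let $\gamma\ge0$ and $\kappa\ge1$ be constants with $\gamma+\kappa<2$. Suppose that PCWCBS or PCACBS, restricted to orders with no chain of three tests, has an $O(\log^\gamma n)$-approximation algorithm running in time $2^{O(\log^\kappa n)}$. Then, for some $\delta>0$, 3-SAT with $\nu$ clauses has a bounded-error randomized algorithm running in time $2^{O(\nu^{1-\delta})}$.*

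The assumption that no such 3-SAT algorithm exists is the randomized form of the *Satisfiability Hypothesis* of Stearns and Hunt (1990), also called Almost-ETH. We do not assume the Exponential Time Hypothesis. As Hajiaghayi and Yun (2026) note, the Satisfiability Hypothesis is compatible with the recent subexponential algorithms for 3-SAT.

For Theorem 1, we show that $O(r/\epsilon)$ chosen comparisons, together with their predecessors, shrink the list by a factor of $2^r$ at nearly optimal cost. These comparisons can be found by exhaustive search.

For Theorem 2, each predecessor represents a label for one cell of a proof of satisfiability. If the formula is satisfiable, one label per cell unlocks comparisons throughout the list. The difficulty is that a strategy within ratio $\log^{1-\epsilon}n$ can afford almost as many labels *per cell* as the formula has variables. We therefore construct a proof system of almost linear length that stays sound when each cell holds polynomially many labels.

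### 1.3. Other related work

If each comparison has its own fixed cost, dynamic programming over intervals is exact; see Knight (1988) for this model. Szwarcfiter et al. (2003) let the cost depend on a bounded number of preceding comparisons, whereas here it depends on the whole history. Dereniowski et al. (2017) give a quasi-polynomial scheme for searching trees with additive costs. Li et al. (2020) approximate general decision trees by recursing on shallow trees found exhaustively. Our algorithm has that outline, and its analysis uses the *sepcover* of Anonymous (2026).

Reductions that enumerate large pieces of an assignment go back at least to Aaronson et al. (2014). Manurangsi (2023) proves logarithmic hardness for the VC and Littlestone dimensions, which are computable in quasi-polynomial time. For Directed Steiner Tree, Azar et al. (2026), Hajiaghayi and Yun (2026), and Belgi and Nutov (2026) separate polynomial from quasi-polynomial time. The last two obtain the time exponent $2-\gamma$ for the much larger ratio $2^{\log^\gamma n}$. Their reductions rely on merging directed paths, and we do not use them.

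Soundness against lists of labels is studied by Barto and Kozik (2022) and Guruswami et al. (2024). Lin and Zheng (2026) combine list recovery with hashing. Our proof system adapts the hash tree of Merkle (1987), as used by Kilian (1992), with expansion in place of cryptography. Lemma 11 is the standard unique-neighbor argument for lossless expanders; compare Sipser and Spielman (1996) and the invertible hashing of Bauwens and Zimand (2023). The random batches in Section 5.3 follow the sampling idea of Zuckerman (1996).

## 2. Preliminaries

Logarithms are binary and $n\ge2$. For $X\subseteq\mathcal T$, let $F[X]$ consist of the tests in $X$ and all their predecessors, and put $f(X)=|F[X]|$. Since $F[X]=\bigcup_{t\in X}F[\{t\}]$, the function $f$ is monotone and submodular, with $f(\emptyset)=0$. In particular, it is subadditive.

For a node $v$ of a tree of comparisons, $\mathcal H_v$ denotes its *candidates*, that is, the hypotheses that reach $v$. They form an interval.

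A *search tree* $S$ on an interval $J\subseteq\mathcal H$ is a binary tree of tests whose root has candidates $J$, and in which every test splits the candidates of its node into two nonempty parts. It need not respect $\preceq$, and a leaf may have several candidates. Let $\mathrm{tests}(S,h)$ be the set of tests on the path of $h$. We charge for predecessors by defining
$$\mathtt{COST}(S,h)=f(\mathrm{tests}(S,h)),$$
$$\mathtt{COST}_W(S)=\max_{h\in J}\mathtt{COST}(S,h),\qquad \mathtt{COST}_A(S)=\sum_{h\in J}\mathtt{COST}(S,h).$$

We may assume that a valid decision tree never repeats a test on a path. The same formulas then count the tests it performs. The two optima over valid trees are denoted by $\mathtt{OPT}_W$ and $\mathtt{OPT}_A$.

**Observation 1** *(a) Any strategy of comparisons, run on the targets in $J$, gives a search tree on $J$ in which no target costs more. (b) A search tree on $\mathcal H$ with singleton leaves can be turned, in polynomial time, into a valid decision tree in which no target costs more.*

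For (a), omit the tests whose reply is forced. For (b), follow the search tree, and at each test $t$ perform the missing members of $F[\{t\}]$ in an order consistent with $\preceq$.

**Definition 3 (Separator)** *An $r$-separator of $J$ is a search tree on $J$ in which every leaf has at most $\tau=\max\{1,|J|/2^r\}$ candidates.*

Apart from Hoeffding's inequality, we use only one external result. It is the quasi-linear PCP theorem of Dinur (2007), in its standard bounded-occurrence form; see also Azar et al. (2026, Section 2.2).

**Theorem 4 (Quasi-linear PCP)** *There are constants $\theta\in(0,1)$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to 3-CNF formulas $\varphi$ with $N\le\nu\cdot\mathrm{polylog}(\nu)$ clauses, with the following properties. Every variable of $\varphi$ occurs in at most $\Delta$ clauses. If the input is satisfiable, then so is $\varphi$. Otherwise, every assignment violates at least $\theta N$ clauses of $\varphi$.*

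## 3. A warm up: Searching in phases

We first replace halving with division by $2^r$.

```
Algorithm 1: Searching in phases
procedure SearchTree(J)
    if |J| = 1 then return a single leaf.
    S ← an r-separator of J.
    foreach leaf v of S do
        Replace v by SearchTree(H_v).
    end
    return S.
```

**Lemma 5** *Fix either criterion. If every separator used by Algorithm 1 costs at most $\alpha$ times the cheapest $r$-separator of its interval, then the output on $\mathcal H$ costs at most $\alpha\lceil(\log n)/r\rceil$ times the optimum.*

**Proof** An interval that is split at recursion depth $i\ge0$ has between $2$ and $n/2^{ri}$ elements. Hence separators are used at no more than $\lceil(\log n)/r\rceil$ depths. By subadditivity, the cost of a target is at most the sum of its costs in the separators it visits.

Let $D^*$ be an optimal valid tree. By Observation 1(a), it gives an $r$-separator of any $J$ in which each $h\in J$ costs at most $\mathtt{COST}(D^*,h)$. For the worst case, every separator used therefore costs at most $\alpha\cdot\mathtt{OPT}_W$. For the average case, the intervals at one depth are disjoint, so their separators together cost at most $\alpha\cdot\mathtt{OPT}_A$. ■

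## 4. Binary Search via Shallow Separators

A cheapest separator may be very deep. We show that a nearly cheapest one has depth $O(r/\epsilon)$.

Fix an $r$-separator $S$ of $J$, where $|J|\ge2$. Pruning does not increase the cost, so we assume that every inner node has more than $\tau$ candidates. For an inner node $v$ with test $t$, let $X$ be the set of tests above $v$, and define the *weight*
$$w(v)=f(X\cup\{t\})-f(X).$$
Then $\mathtt{COST}(S,h)$ is the total weight of the path of $h$.

**Observation 2** *If a set $V$ of inner nodes is closed under taking ancestors, and $X$ is its set of tests, then $f(X)\le w(V)$.*

Indeed, add the nodes of $V$ from the top down. By submodularity, adding $v$ increases $f$ by at most $w(v)$.

**Definition 6 (Sepcovers and segments)** *The sepcover of an inner node $u$ is the path formed by the inner nodes $v$ of its subtree with $|\mathcal H_v|>|\mathcal H_u|/2$. Partition the inner nodes of $S$ by removing the sepcover of the root and recursing on the remaining subtrees.*

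*Given $\delta_P\ge0$, cut each sepcover $P$ of this partition into segments, from the top down. Each segment is as long as possible, subject to its nodes other than the first having total weight at most $\delta_P$.*

**Observation 3** *A root-to-leaf path meets at most $r$ sepcovers, each in a prefix. A prefix of $P$ that meets $j\ge2$ segments has weight greater than $(j-1)\delta_P$.*

For the first claim, the number of candidates drops by a factor of at least two between the tops of successive sepcovers, and inner nodes have more than $|J|/2^r$ candidates. For the second, take each of the first $j-1$ segments, remove its first node, and add the first node of the next segment. The resulting sets are disjoint, and each has weight greater than $\delta_P$.

**Lemma 7** *Suppose that every root-to-leaf path of $S$ meets at most $k$ segments. Then $J$ has an $r$-separator $S'$ of depth at most $2(r+k)$ such that, for every $h\in J$,*
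$$\mathtt{COST}(S',h)\le\mathtt{COST}(S,h)+\sum_{P\text{ met by the path of }h}\delta_P .$$

**Proof** We describe a strategy that stops as soon as at most $\tau$ candidates remain. It maintains the candidate interval $J'$ and a segment $Q$ whose first node is reached in $S$ by all of $J'$. Initially $J'=J$ and $Q$ contains the root.

In one round, choose a median $y$ of $J'$. Perform the test of $Q$ nearest to $y$ on its left and the test of $Q$ nearest to $y$ on its right, whenever these exist. There are two cases.

- Some reply differs from the reply for $y$. Then the target lies strictly on a known side of $y$, so at most half of $J'$ remains. We keep $Q$.
- All replies agree with those for $y$. Then every remaining candidate agrees with $y$ on every test of $Q$. In $S$, these candidates all leave $Q$ for the same node. If that node is a leaf, at most $\tau$ candidates remain. Otherwise it starts a segment, which becomes $Q$.

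The first case occurs at most $r$ times and the second at most $k$ times. Observation 1(a) gives an $r$-separator $S'$ of the claimed depth.

Let $V_h$ be the union of the segments met by the path of $h$ in $S$. It is closed under taking ancestors, and it contains all tests performed for $h$. Within a sepcover $P$, any node of $V_h$ off the path lies in the last segment met and is not its first node. These nodes weigh at most $\delta_P$ in total. Observation 2 completes the proof. ■

### 4.1. Worst Case

**Lemma 8** *There is an $r$-separator $S'$ of $J$ of depth at most $8r/\epsilon$ with $\mathtt{COST}_W(S')\le(1+\epsilon)\mathtt{COST}_W(S)$.*

**Proof** Set $\delta_P=\epsilon\cdot\mathtt{COST}_W(S)/r$ for every $P$. Each path has weight at most $\mathtt{COST}_W(S)$, so by Observation 3 it meets at most $r+r/\epsilon$ segments. The additive term in Lemma 7 is at most $\epsilon\cdot\mathtt{COST}_W(S)$. ■

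### 4.2. Average Case

**Lemma 9** *There is an $r$-separator $S'$ of $J$ of depth at most $8r/\epsilon$ with $\mathtt{COST}_A(S')\le(1+\epsilon)\mathtt{COST}_A(S)$.*

**Proof** Set $\delta_P=\epsilon\, w(P)/2$. By Observation 3, each sepcover has at most $1+2/\epsilon$ segments. Thus every path meets at most $3r/\epsilon$ segments, and Lemma 7 gives depth at most $8r/\epsilon$.

Let $n_P$ be the number of candidates at the top of $P$. Summing the additive terms over all targets gives
$$\sum_P n_P\delta_P=\epsilon\sum_P\sum_{v\in P}\frac{n_P}{2}\,w(v)\le\epsilon\sum_v|\mathcal H_v|\,w(v)=\epsilon\cdot\mathtt{COST}_A(S),$$
where the inequality is the defining property of a sepcover. ■

### 4.3. The algorithm

```
Algorithm 2: A cheapest separator of depth at most d
procedure Separator(J', X, d)
    if |J'| ≤ τ then
        return a leaf of value f(X) (worst case) or |J'|·f(X) (average case).
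    if d = 0 then return value ∞.
    foreach test t splitting J' into nonempty J_1, J_2 do
        Hang Separator(J_i, X ∪ {t}, d − 1), for i = 1, 2, below t.
        Take the maximum (worst case) or sum (average case) of their values.
    end
    return the tree of least value.
```

**Proof of Theorem 1** Let $d=\lfloor8r/\epsilon\rfloor$. The call $\mathrm{Separator}(J,\emptyset,d)$ returns a cheapest $r$-separator of $J$ among those of depth at most $d$. This is because the two subtrees of a node can be optimized independently once the tests above them are fixed. The recursion makes $O((2n)^d)$ calls.

By Lemmas 8 and 9, the result is within $1+\epsilon$ of the cheapest $r$-separator of any depth. Algorithm 1 needs fewer than $n$ separators. Now apply Lemma 5 and Observation 1(b). ■

## 5. Checking a formula against lists

Let $\varphi$ be a formula with $N$ clauses produced by Theorem 4. Repeat literals so that every clause has exactly three. Fix an integer $\ell\ge3$ and a rational $\beta$ with $0<\beta<1-2/\ell$. Both are constants, and $N$ is sufficiently large in terms of them. Put
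$$b=\lceil(3N)^{1/\ell}\rceil,\quad \eta=\frac{\theta}{13\ell},\quad B=\lceil8b/\eta\rceil,\quad p=\lceil\log^2N\rceil,\quad L=N^2 .$$

Let $\Lambda=\{0,\dots,L^2-1\}$. A *label* is a vector $y\in\Gamma=\Lambda^b$, with entries $y[1],\dots,y[b]$. A *seed* is an element of $[B]$.

### 5.1. Hashing labels

**Definition 10 (Invertible family)** *Functions $\psi_1,\dots,\psi_B:\Gamma\to\Lambda$ form an invertible family if, for every $W\subseteq\Gamma$ with $|W|\le L$, there are maps $\mathrm{dec}_{W,s}:\Lambda\to\Gamma$, $s\in[B]$, such that each $y\in W$ satisfies $\mathrm{dec}_{W,s}(\psi_s(y))=y$ for all but at most $\eta B$ seeds $s$.*

**Lemma 11** *Independent uniformly random functions form an invertible family with probability $1-o(1)$.*

**Proof** Fix $W$ of size $j\in[L]$, and expose the $Bj$ values $\psi_s(y)$, $y\in W$, one at a time. Call a value a *repeat* if it equals an earlier value with the same seed. Given the past, this has probability at most $L/|\Lambda|=1/L$. The probability of more than $\eta Bj/2$ repeats is therefore at most
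$$2^{Bj}L^{-\eta Bj/2}\le(2^BL^{-4b})^j .$$
There are at most $L^{2bj}$ sets of size $j$. Since $B=O(b)$, we have $\sum_{j\ge1}(2^BL^{-2b})^j=o(1)$. So we may assume that no $W$ of size at most $L$ has more than $\eta B|W|/2$ repeats.

A group of $c\ge2$ labels with the same hash under one seed accounts for $c-1\ge c/2$ repeats. Hence every nonempty such $W$ has a member that collides with another member for at most $\eta B$ seeds. Place this member last, and order the rest of $W$ recursively.

Define $\mathrm{dec}_{W,s}(c)$ as the first member of $W$ with hash $c$ under $\psi_s$, and arbitrarily if there is none. Decoding fails for $y$ only if $y$ collides with an earlier member, which happens for at most $\eta B$ seeds. ■

### 5.2. Cells and checks

Name the at most $3N$ variables of $\varphi$ by distinct vectors $a\in[b]^\ell$, and treat the remaining vectors as unused variables. For $\mathbf s\in[B]^{\ell-1}$, $a\in[b]^\ell$ and $j\in[\ell]$, define the *cell* of level $j$
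$$u_j(\mathbf s,a)=(j;\ s_1,\dots,s_{j-1};\ a_{j+1},\dots,a_\ell).$$
The cell $u_1(\mathbf s,a)$ does not depend on $\mathbf s$. The cell $u_\ell(\mathbf s,a)$ does not depend on $a$, and we denote it by $\mathrm{root}(\mathbf s)$. The set $U$ of all cells has size
$$M=\sum_{j=1}^{\ell}B^{j-1}b^{\ell-j}=\Theta(N^{1-1/\ell}).$$

The *honest labeling* $\sigma:U\to\Gamma$ of a 0/1 assignment $x$ is defined level by level, by $\sigma(u_1(\mathbf s,a))[a_1]=x_a$ and
$$\sigma(u_{j+1}(\mathbf s,a))[a_{j+1}]=\psi_{s_j}\big(\sigma(u_j(\mathbf s,a))\big)\qquad(1\le j<\ell).\tag{1}$$
This is well defined, since $u_{j+1}(\mathbf s,a)$ and $a_{j+1}$ determine both $s_j$ and $u_j(\mathbf s,a)$. For each $\mathbf s$, the labels form a $b$-ary hash tree over $x$.

A random *check* consists of clauses $C_1,\dots,C_p$ and sequences $Y_1,\dots,Y_{\ell-1}$ of $p$ seeds each, all chosen independently and uniformly. It *reads* the cells $u_j(\mathbf s,a)$ for all $j\in[\ell]$, all $\mathbf s\in Y_1\times\dots\times Y_{\ell-1}$, and all variables $a$ of the sampled clauses. A labeling $\sigma$ of these cells *passes* if:

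- equation (1) holds for all these $\mathbf s$ and $a$, and
- every $C_i$ is satisfied when each variable $a$ is taken to be true exactly if $\sigma(u_1(\mathbf s,a))[a_1]\ne0$.

The honest labeling of a satisfying assignment passes every check.

**Observation 4** *A check reads at most $q=3\ell p^\ell$ cells. A random check reads any fixed cell with probability at most $q\Delta b/N$.*

There are $q$ ways to choose a level $j$, one of the $3p$ literal occurrences, and an index in each of $Y_1,\dots,Y_{\ell-1}$. Such a choice yields a given cell of level $j$ only if $j-1$ seeds take prescribed values and the variable lies in a prescribed set of size $b^j$. This has probability at most $B^{-(j-1)}\Delta b^j/N\le\Delta b/N$.

A *list* is a set $A\subseteq U\times\Gamma$ with $|A|\le L$. We identify a labeling $\sigma$ with its set of pairs $(u,\sigma(u))$. A list $A$ *fools* a check if it contains a passing labeling.

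**Lemma 12** *Suppose that $\varphi$ is unsatisfiable and the family $(\psi_s)$ is invertible. Then every list fools a random check with probability at most $1/N$.*

**Proof** Fix a list $A$ and write $A(u)=\{y:(u,y)\in A\}$. A seed $s$ is *bad* for $(u,y)\in A$ if $\mathrm{dec}_{A(u),s}(\psi_s(y))\ne y$. Each pair has at most $\eta B$ bad seeds.

Each pair $(\mathrm{root}(\mathbf s),y)\in A$ defines an assignment $x^{\mathbf s,y}$ by decoding downwards. For a variable $a$, put $y_\ell=y$ and
$$y_j=\mathrm{dec}_{A(u_j(\mathbf s,a)),\,s_j}\big(y_{j+1}[a_{j+1}]\big)\qquad(j=\ell-1,\dots,1).$$
Set $a$ to true exactly if $y_1[a_1]\neq0$. These assignments do not depend on the check.

Call a check *typical* if both of the following hold.

1. For each pair in $A$ of level $j<\ell$, at most $2\eta p$ entries of $Y_j$ are bad for it.
2. For each pair $(\mathrm{root}(\mathbf s),y)\in A$, the assignment $x^{\mathbf s,y}$ violates $C_i$ for at least $\theta p/2$ indices $i$.

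By Hoeffding's inequality and a union bound over $A$, a check fails to be typical with probability at most
$$L\big(e^{-2\eta^2p}+e^{-\theta^2p/2}\big)\le1/N.$$
It remains to show that $A$ fools no typical check.

Suppose that $\sigma\subseteq A$ passes a typical check. Choose each $s_j$ as an independent uniform entry of $Y_j$, and let $x=x^{\mathbf s,\sigma(\mathrm{root}(\mathbf s))}$.

Fix a variable $a$ of a sampled clause and write $u_j=u_j(\mathbf s,a)$. The pair $(u_j,\sigma(u_j))$ belongs to $A$ and is determined by $s_1,\dots,s_{j-1}$. By condition 1, the seed $s_j$ is bad for it with probability at most $2\eta$.

With probability at least $1-2\ell\eta$, this happens for no $j<\ell$. In that event, equation (1) and downward induction give $y_j=\sigma(u_j)$ for all $j$. So $x$ gives $a$ the same truth value as $\sigma$ does.

Since $\sigma$ satisfies every $C_i$, the assignment $x$ violates each $C_i$ with probability at most $6\ell\eta<\theta/2$. Thus some $\mathbf s$ gives fewer than $\theta p/2$ violations, contradicting condition 2. ■

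### 5.3. Batches of checks

Put $g=2\lceil N^\beta\rceil$ and $K=2^g$. Sample $K$ *batches* of $g$ checks each, with all checks independent. A labeling of the cells read by a batch is *accepted* if it passes every check of the batch. A batch is *cheap* for a list $A$ if some accepted labeling $\sigma$ has $|\sigma\setminus A|\le g/2$.

**Lemma 13** *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ over the hash functions and the batches, every list has fewer than $N^3$ cheap batches.*

**Proof** By Lemma 11, we may fix an invertible family. Fix a list $A$ and expose the checks of one batch in order. Call a check *idle* if $A$ fools it or if it reads a cell read by an earlier check of the batch. By Lemma 12 and Observation 4, the conditional probability of being idle is at most
$$\frac1N+gq\cdot\frac{q\Delta b}{N}\le\frac1{64},$$
because $\beta+1/\ell<1$ and $q=N^{o(1)}$.

The checks that are not idle read pairwise disjoint sets of cells. On each of these sets, an accepted labeling has a pair outside $A$. A cheap batch therefore has at least $g/2$ idle checks, which has probability at most $2^g\cdot64^{-g/2}=2^{-2g}$.

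The batches are independent, so at least $N^3$ of them are cheap for $A$ with probability at most $(K2^{-2g})^{N^3}=2^{-gN^3}$. The number of lists is at most
$$(M|\Gamma|+1)^L=2^{O(N^2b\log N)}=2^{o(N^3)}.$$
A union bound finishes the proof. ■

## 6. Hardness

### 6.1. Reducing batches to binary search

Let $R=|\Gamma|^{gq}$, which bounds the number of labelings of a batch. For $z\in[K]$, *block* $z$ consists of the tests at positions $2R(z-1)+1,\dots,2Rz$. There are four kinds of tests.

- For each accepted labeling $\sigma$ of batch $z$, a distinct odd position of block $z$ holds the *labeling test* $(z,\sigma)$.
- All other tests of block $z$ are its *helpers*.
- After the last block, there is one *pair test* for each element of $U\times\Gamma$.
- After the pair tests, there are $g$ *keys* for each block.

The predecessors of $(z,\sigma)$ are the pair tests of the pairs in $\sigma$. The predecessors of a helper are the $g$ keys of its block. There are no other relations, so the order has no chain of three tests.

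The number of hypotheses is $n=2RK+M|\Gamma|+Kg+1\le4RK$. Hence
$$\log n=\Theta(gqb\log N)=N^{\beta+1/\ell+o(1)}=o(M),\tag{2}$$
where the last step uses $\beta<1-2/\ell$. The instance, including the tables of the hash functions, can be generated in time polynomial in $n$.

### 6.2. Satisfiable formulas

**Lemma 14** *If $\varphi$ is satisfiable, then $\mathtt{OPT}_A/n\le\mathtt{OPT}_W\le2M$.*

**Proof** The honest labeling of a satisfying assignment restricts to an accepted labeling of each batch. This selects one labeling test in every block. Together, these $K$ tests have at most $M$ predecessors. Call a test *open* if it splits the current candidates. We search in three stages.

1. Run binary search on the $K$ selected tests, using at most $g+1$ of them. Afterwards, the open tests meet at most two blocks.
2. Run binary search on the open tests that are not labeling tests. This uses at most $\lceil\log n\rceil$ tests, whose predecessors are among $2g$ keys.
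3. The open tests now have consecutive positions and are all labeling tests. Those have odd positions, so at most one is open. If there is one, perform it. It has at most $gq$ predecessors.

Every target is identified at cost at most $M+O(\log n)$. By (2), this is at most $2M$. Observation 1 gives a valid tree of no greater cost. ■

### 6.3. Unsatisfiable formulas

Put $k=\lfloor(g-1)/(4\log N)\rfloor$.

**Lemma 15** *If every list has fewer than $N^3$ cheap batches, then $\mathtt{OPT}_W\ge\mathtt{OPT}_A/n\ge kg/8$.*

**Proof** Let $D$ be a valid decision tree. We follow the *markers* $\mu_z=2Rz+1$, for $0\le z\le K$. Every test of block $z$ separates $\mu_0,\dots,\mu_{z-1}$ from $\mu_z,\dots,\mu_K$. Pair tests and keys give the same reply on all markers.

Take a node $v$ of depth at most $L$. The pair tests performed above $v$ form a list $A$. Suppose that a test of block $z$ is among the first $g/2$ tests on some downward path starting at $v$. There are two cases.

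- It is a labeling test $(z,\sigma)$. All pair tests of $\sigma$ have been performed, so $|\sigma\setminus A|\le g/2$. Thus batch $z$ is cheap for $A$.
- It is a helper. All $g$ keys of block $z$ have been performed, so at least one was performed above $v$.

Hence fewer than $N^3+L$ blocks are tested in these $g/2$ levels of the subtree of $v$. They cut the sequence of markers into at most $N^3+L\le N^4$ runs. Two markers that reach $v$ and lie in the same run stay together for the next $g/2$ tests.

Apply this at depths $0,g/2,\dots,(k-1)g/2$, all of which are at most $g^2\le L$. A marker that has reached its leaf is considered to stay there. After $kg/2$ tests, the markers occupy at most $N^{4k}\le K/2$ nodes.

Candidate sets are intervals, so fewer than $K/2$ of the pairs $(\mu_{z-1},\mu_z)$ have been separated. For every other pair, the $2R$ hypotheses in $[\mu_{z-1},\mu_z)$ are still together and none of them is identified. Therefore at least $RK\ge n/4$ targets cost more than $kg/2$, and $\mathtt{COST}_A(D)\ge nkg/8$. ■

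### 6.4. Choosing the parameters

**Proof of Theorem 2** Since $1\le\kappa<2-\gamma\le2$, there is a rational $\lambda$ with
$$\frac12\le\frac1{2-\gamma}<\lambda<\frac1\kappa\le1 .$$
Choose $\ell\ge3$ with $1/\ell<\min\{1-\lambda,\ (2-\gamma)\lambda-1\}$, and put $\beta=\lambda-1/\ell$. Then $0<\beta<1-2/\ell$, as Section 5 requires.

Given a formula with $\nu$ clauses, apply Theorem 4. If $N$ is below a suitable constant, decide $\varphi$ directly. Otherwise, build the instance of Section 6.1.

By (2), $\log n=N^{\lambda+o(1)}$, so the assumed approximation ratio is at most $N^{\gamma\lambda+o(1)}$. The ratio between the bounds of Lemmas 15 and 14 is
$$\frac{kg}{16M}=N^{2\beta-1+1/\ell-o(1)}=N^{2\lambda-1-1/\ell-o(1)} .$$
This exceeds the approximation ratio, because $2\lambda-1-1/\ell>\gamma\lambda$.

Run the approximation algorithm. Accept exactly if its tree has cost below $kg/8$ for PCWCBS, or below $nkg/8$ for PCACBS. Satisfiable formulas are accepted by Lemma 14. Unsatisfiable formulas are rejected with probability $1-o(1)$ by Lemmas 13 and 15.

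The total running time is
$$n^{O(1)}+2^{O(\log^\kappa n)}\le2^{N^{\kappa\lambda+o(1)}}.$$
Since $N\le\nu\cdot\mathrm{polylog}(\nu)$, the theorem holds with $\delta=(1-\kappa\lambda)/2$. ■

## 7. Conclusions and Future Work

Under the randomized Satisfiability Hypothesis, repeated halving is optimal among polynomial-time algorithms up to a factor of $\log^{o(1)}n$. The ratio then falls steadily with the time allowed, and reaches $1+\epsilon$ in time $n^{O((\log n)/\epsilon)}$.

Two questions remain. Our bounds do not decide whether a ratio such as $O(\log n/\log\log n)$ is possible in polynomial time. Also, our hard instances have tests with many immediate predecessors and tests with many immediate successors. They therefore leave open whether inforest or outforest constraints admit a constant ratio in polynomial time.
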